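# EXACT ADAPTIVE REGULARIZATION OF ILL POSED CONVOLUTION EQUATIONS IN MODULAR SPACES.

Claude

*Autonomous unpublished manuscript*

**Leading constant one and the optimal remainder for every $p\in(1,\infty)$.**

**Abstract.** For a convolution equation of the first kind, observed with noise, we show that the average of two data-driven projection estimators is as accurate as the best projection estimator, up to the error of a bounded number of Fourier coefficients. This holds in every modular space $B(p,w)$, $1<p<\infty$, for unknown noise level and independent errors with four moments. The order of the remainder is optimal. If $p$ is not an even integer, any single data-driven cut-off has a relative remainder that decays at best logarithmically.

## 1. Statement of problem.

A 1-periodic function $f$ is to be recovered from the observations
$$y_i=g(t_i)+\sigma\epsilon_i,\qquad g=R*f,\qquad t_i=i/n,\quad i=1,\dots,n. \tag{1}$$
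The kernel $R$ is known and $\sigma>0$ is unknown.

Let $A^*(n)$ be the ideal risk of projection estimators and $N_0$ the ideal number of terms. The main result of Ostrovsky and Sirota [18, Theorems 1, 2] states that the $L_2$ risk $(1+o(1))A^*(n)$ can be reached adaptively. It assumes doubling conditions on the Fourier tail of $f$ and gives no rate for the $o(1)$. For the spaces $B(p,w)$, those authors propose a rule aimed at the optimal order and leave its analysis open.

For quadratic loss and Gaussian noise much more is known. Asymptotically exact oracle inequalities for ill posed problems are proved in [8, 9, 10, 14]. The relative remainder in [8, Theorem 4] is of order $N_0^{-1/2}$ when bias and variance are comparable. Aggregation for inverse problems is studied in [1, 11]. In the direct problem, Bellec and Yang [3] reduced the remainder to a constant times the variance of one coefficient.

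These results rest on unbiased estimation of a quadratic risk. The general methods for other norms, such as [13, 16], lose a constant factor. We know of no earlier oracle inequality for (1) with leading constant one and $p\ne2$.

**Our aim is the bound $(1+O(1/N_0)+O(n^{-1/2}))A^*(n)$ for every $p\in(1,\infty)$, without doubling conditions, together with a proof that $1/N_0$ is the optimal order.**

## 2. Notation. Assumptions.

**1.** Let $\phi_1=1$, $\phi_{2j}(t)=\sqrt2\cos 2\pi jt$, $\phi_{2j+1}(t)=\sqrt2\sin 2\pi jt$. The functions $\phi_k$, $k<n$, are also orthonormal for the uniform measure on the grid $\{t_i\}$. As in [18], the operator is diagonal in this basis:
$$g=\sum_k c(k)\phi_k,\qquad f=\sum_k w(k)c(k)\phi_k .$$

**2.** We assume the following.

- **(A1)** $w(k)\neq0$ and $|w(k)|\asymp k^\theta$ for some $\theta\ge0$.
- **(A2)** The $\epsilon_i$ are independent, ${\bf E}\epsilon_i=0$, ${\bf E}\epsilon_i^2=1$ and $\sup_i{\bf E}\epsilon_i^4<\infty$.
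- **(A3)** $g$ is continuous and $\sum_k k^{2s}c^2(k)\le Q^2$ for some unknown $s>1/2$ and $Q>0$.

Conditions (A1) and (A2) are those of [18]. For $\theta>1/2$, condition (A3) holds for every $f\in L_2$. For $\theta\le1/2$ it is an additional assumption, used to control aliasing. Some such control is needed: when $\theta=0$, the Fourier coefficients of a Riemann integrable function do not determine its grid values.

**3.** Throughout, $Z$ is standard normal with density $\varphi$, and $K=\lfloor n/2\rfloor$. For a random variable, $\|\cdot\|_q$ is the $L_q({\bf P})$ norm. Positive constants $c,C,n_0$ may depend on $p,w,\sigma,s,Q$, on the moment bound in (A2), and on auxiliary parameters fixed in the proofs. They never depend on $n$ or $N$.

## 3. Modular spaces.

Fix $p\in(1,\infty)$ and put $a_k=|w(k)|^p$, $\mu={\bf E}|Z|^p$. Let $|f|_p$ be the $\ell_p$ norm of the Fourier coefficients of $f$:
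$$|f|_p^p=\sum_k a_k|c(k)|^p .$$
Thus $|f|_p$ is the $B(p,w)$ norm of $g$, and $|f|_2$ is the $L_2$ norm of $f$. We assume $|f|_p<\infty$. The risk of an estimator $\tilde f$ is $V(\tilde f,f)={\bf E}|\tilde f-f|_p^p$. Define
$$S(N)=\sum_{k\le N}a_k,\qquad \rho(N)=\sum_{k>N}a_k|c(k)|^p,$$
$$A(N,n)=\mu\,(\sigma/\sqrt n)^pS(N)+\rho(N),\qquad A^*(n)=\min_{1\le N\le K}A(N,n),$$
and let $N_0$ be a minimizer. For $p=2$ this is the benchmark of [18], minimized over a wider range.

We shall use the constants
$$\beta=2^{\min(p,2)-1}\in(1,2],\qquad \delta=\frac1{1+\beta}-\frac1{2\beta}>0 .$$
The quantity $|a+b|^p+|a-b|^p$ lies between $2(|a|^p+|b|^p)$ and $2^{p-1}(|a|^p+|b|^p)$ (Clarkson's inequalities). Since $Z$ is symmetric, for all real $x$
$${\bf E}\Big|\frac{Z-x}2\Big|^p\le\frac{\mu+|x|^p}{2\beta},\qquad {\bf E}|x+Z|^p\ge\frac\beta2(\mu+|x|^p). \tag{2}$$

**Lemma 1.** *There is a finite cosine sum $P$, depending only on $p$, such that $h(z)=|z|^p+P(z)$ satisfies*
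$$\big|{\bf E}h(x+Z)-|x|^p\big|\le\frac{\delta}{36}(\mu+|x|^p),\qquad x\in\mathbb R. \tag{3}$$

For $p=2$ we take $h(z)=z^2-1$. The idea of estimating $|x|^p$ through a trigonometric approximation is due to Lepski, Nemirovski and Spokoiny [17].

## 4. Main result. Construction of the estimator.

Let $\tilde y_i$ be $y_i$ clipped to $[-n^{1/4},n^{1/4}]$. Put
$$c(k,n)=\frac1n\sum_i\tilde y_i\phi_k(t_i),\qquad f_N=\sum_{k\le N}w(k)c(k,n)\phi_k,$$
$$\hat\sigma^2=\frac n{n-1-K}\sum_{K<k<n}c^2(k,n),\qquad \hat h_k=h\big(\sqrt n\,c(k,n)/\hat\sigma\big).$$
If $\hat\sigma=0$, replace it by 1. For $u>0$ let $M(u)$ be the smallest maximizer of
$$\sum_{k\le N}a_k(\hat h_k-u\mu),\qquad 0\le N\le K .$$
Our estimator is
$$\hat f=\tfrac12\big(f_{M_1}+f_{M_2}\big),\qquad M_1=M(\beta),\quad M_2=M(1/\beta). \tag{4}$$
For $p=2$ the two cut-offs maximize $\sum_{k\le N}w^2(k)\,[c^2(k,n)-\lambda\hat\sigma^2/n]$ with $\lambda=3$ and $\lambda=3/2$. Unbiased risk estimation corresponds to $\lambda=2$.

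**Theorem 1.** *Assume (A1)–(A3). For all $n\ge n_0$ and $1\le N\le K$,*
$$V(\hat f,f)\le V(f_N,f)+C\,n^{-p/2}|w(N)|^p, \tag{5}$$
$$V(\hat f,f)\le A(N,n)+C\,(1+N/\sqrt n)\,n^{-p/2}|w(N)|^p. \tag{6}$$
*Consequently*
$$V(\hat f,f)\le A^*(n)\Big(1+\frac C{N_0}+\frac C{\sqrt n}\Big), \tag{7}$$
*and $\limsup_n V(\hat f,f)/A^*(n)\le1$ whenever $f$ is not a trigonometric polynomial.*

**Remark 1.** The term $C/\sqrt n$ can be dropped if $s\ge1-1/p$, and hence always for $p\le2$. Indeed, for $N_0\ge2$ the inequality $A(N_0,n)\le A(\lceil N_0/2\rceil,n)$ and (A3) give
$$cN_0\le n^{p/2}\sum_{N_0/2<k\le N_0}|c(k)|^p\le Cn^{p/2}N_0^{-sp+(1-p/2)_+},$$
so that $N_0\le C\sqrt n$.

**Theorem 2.** *Assume also that $\inf_N N^b\rho(N)>0$ for some $b>0$. Then, with probability one,*
$$\limsup_n\frac{|\hat f-f|_p^p}{\min_{1\le N\le K}|f_N-f|_p^p}\le1,\qquad \limsup_n\frac{|\hat f-f|_p^p}{A^*(n)}\le1 .$$

**Remark 2.** The function $h$ is biased, and its bias does not vanish as $n\to\infty$. This is harmless because of (2). On a range of frequencies where keeping and discarding the coefficients cost about the same, halving them beats both by a fixed fraction. Gains from convexity are a familiar tool in aggregation [2, 3, 15]. Here the gain also pays for the lack of an unbiased risk estimate.

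## 5. Lower bounds.

In this section the errors are Gaussian and estimators may use $\sigma$. We write $f_N^0$ for the projection estimator computed from the unclipped data.

**Theorem 3.** *Let $N\ge1$ and $n\ge CN^{2s+3}$. For every estimator $\tilde f$ there is an $f$ satisfying (A3), with $N_0\in\{N,N+1\}$, such that*
$$V(\tilde f,f)\ge A^*(n)+c\,n^{-p/2}|w(N)|^p\ge A^*(n)(1+c'/N_0).$$

The next theorem concerns estimators with one cut-off, the form considered in [18].

**Theorem 4.** *Suppose $p$ is not an even integer, $N\ge C$ and $n\ge CN^{2s+1}$. For every data-driven $\hat N\in\{1,\dots,K\}$ there is an $f\in\mathrm{span}(\phi_1,\dots,\phi_N)$ satisfying (A3) such that*
$$V(f^0_{\hat N},f)\ge A^*(n)+cN\Big(\frac{\log\log N}{\log N}\Big)^pn^{-p/2}|w(N)|^p .$$
*In particular, $V(f^0_{\hat N},f)/A^*(n)\ge1+c'(\log\log N/\log N)^p$.*

At the same $f$, the excess risk of $\hat f$ is at most $Cn^{-p/2}|w(N)|^p$, by (6).

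Finally, the constant one is lost if $|\cdot|_p$ is replaced by a Lebesgue norm.

**Theorem 5.** *Let $p\ne2$ and $\theta>1/2$. There is $\kappa_p>1$ such that for every sequence of estimators $\tilde f_n$ some continuous $f$ satisfies*
$$\limsup_n\frac{{\bf E}\|\tilde f_n-f\|_{L_p}^p}{\min_{1\le N\le K}{\bf E}\|f^0_N-f\|_{L_p}^p}\ge\kappa_p .$$

## 6. Proofs.

### A. Upper bounds; Lemma 1 and Theorems 1, 2.

**1. Proof of Lemma 1.** Put $\alpha=\delta/108$. The function $\chi(x)=|x|^p-{\bf E}|x+Z|^p$ is even, continuous and $o(|x|^p)$ at infinity. So there is an even, continuous, compactly supported $\chi_0$ with $|\chi-\chi_0|\le\alpha(\mu+|x|^p)$.

Take $B$ so large that $[-B,B]$ contains the support and $\sup|\chi_0|\le\alpha B^p$. The $2B$-periodic extension of $\chi_0$ differs from $\chi_0$ by at most $\alpha|x|^p$. Approximate this extension uniformly within $\alpha\mu$ by a finite sum $\sum_j p_j\cos\omega_jx$. Since ${\bf E}\cos\omega(x+Z)=e^{-\omega^2/2}\cos\omega x$, the function $P(z)=\sum_jp_je^{\omega_j^2/2}\cos\omega_jz$ gives (3). ∎

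**2. The empirical coefficients.** From now on $n$ is large. For $k<n$ put
$$x_k=\sqrt n\,c(k)/\sigma,\qquad z_k=\sqrt n\,c(k,n)/\sigma=x_k+e_k .$$
Then $e_k=\xi_k+b_k$, where $b_k={\bf E}e_k$ and
$$\xi_k=n^{-1/2}\sum_i\zeta_i\phi_k(t_i),\qquad \zeta_i=(\tilde y_i-{\bf E}\tilde y_i)/\sigma .$$

By (A3), $\sup|g|\le C\le n^{1/4}/2$. Hence $|\tilde y_i-g(t_i)|\le\sigma|\epsilon_i|$, and clipping acts only if $\sigma|\epsilon_i|>n^{1/4}/2$. By (A2),
$$|{\bf E}\tilde y_i-g(t_i)|\le Cn^{-3/4},\quad |{\bf E}\zeta_i^2-1|\le Cn^{-1/2},\quad {\bf E}\zeta_i^4\le C,\quad |\zeta_i|\le Cn^{1/4}. \tag{8}$$

Let $g_j$ be the complex Fourier coefficients of $g$. At a frequency $|j|<n/2$ the aliasing error is $\sum_{l\ne0}g_{j+ln}$. By Cauchy–Schwarz, its squared modulus is at most $Cn^{-2s}\sum_{l\ne0}|j+ln|^{2s}|g_{j+ln}|^2$. Sum over $j$, and bound the clipping bias by Bessel's inequality on the grid. This gives
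$$\sum_{k<n}b_k^2\le C(n^{1-2s}+n^{-1/2})\to0 . \tag{9}$$
Rosenthal's inequality and (8) give $\|\xi_k\|_q\le C_q$ for every $q$, and hence $\|e_k\|_q\le C_q$.

We use the following theorem of Rio [19]. If $\eta_i$ are independent and centered, with variances summing to 1, then their sum can be coupled with $Z$ so that ${\bf E}(\sum\eta_i-Z)^2\le C\sum{\bf E}\eta_i^4$. Since ${\bf E}\xi_k^2=1+O(n^{-1/2})$, for each $k$ there is a coupling with
$$\|\xi_k-Z\|_2\le Cn^{-1/2}. \tag{10}$$

**3. Concentration.** The $e_k$ are dependent, so we work with the independent variables $\zeta_i$.

**Lemma 2.** *Let $J\subset\{1,\dots,n-1\}$ have $m$ elements. Let $\Psi_k\in C^2$ satisfy $|\Psi_k'(u)|+|\Psi_k''(u)|\le(1+|u|)^r$. Then $G=\sum_{k\in J}\Psi_k(e_k)$ satisfies $\|G-{\bf E}G\|_q\le C_{q,r}\,m^{3/4}$ for all $q\ge2$.*

*Proof.* Let $G_i$ be $G$ with $\zeta_i$ replaced by an independent copy $\zeta_i'$. The moment inequality of [5, Theorem 2] gives
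$$\|G-{\bf E}G\|_q\le C\sqrt q\,\Big\|\Big(\sum_i(G_i-G)^2\Big)^{1/2}\Big\|_q .$$
Put $d_i=\zeta_i'-\zeta_i$ and
$$W=\frac1n\sum_id_i^4,\qquad \Lambda^2=\frac1m\sum_{k\in J}(1+|e_k|)^{2r},\qquad v_i=n^{-1/2}\sum_{k\in J}\Psi_k'(e_k)\phi_k(t_i).$$
The replacement moves each $e_k$ by at most $\sqrt{2/n}\,|d_i|\le1$. By Taylor's formula,
$$|G_i-G|\le|d_iv_i|+Cd_i^2\,m\Lambda/n .$$
Orthonormality on the grid gives $\sum v_i^2\le m\Lambda^2$. Also $v_i^2\le2m^2\Lambda^2/n$, so $\sum v_i^4\le2m^3\Lambda^4/n$. By Cauchy–Schwarz and $m\le n$,
$$\sum_i(G_i-G)^2\le C\Lambda^2\big(W^{1/2}m^{3/2}+Wm^2/n\big)\le C\Lambda^2(1+W)\,m^{3/2}.$$
All moments of $\Lambda$ are bounded, by step 2. By (8), $W$ is a sum of independent, nonnegative, uniformly bounded terms and ${\bf E}W\le C$. Hence ${\bf E}e^W\le C$, and Hölder's inequality finishes the proof. ∎

**4. Sums over intervals.** For an integer interval $J\subset(0,K]$ put
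$$X(J)=\sum_Ja_k|x_k|^p,\qquad Y(J)=\mu\sum_Ja_k,\qquad D(J)=X(J)+Y(J).$$
Call $J$ *anchored at $N$* if it has the form $(N,M]$ or $(M,N]$. Let $F_x(u)$ denote any of the four functions
$$|u|^p,\qquad |(u-x)/2|^p,\qquad |x+u|^p,\qquad h(x+u).$$
For $\eta>0$ let $\Xi_N(\eta)$ be the least nonnegative number such that
$$\Big|\sum_{k\in J}a_k\big(F_{x_k}(e_k)-{\bf E}F_{x_k}(Z)\big)\Big|\le\eta D(J)+\Xi_N(\eta) \tag{11}$$
for all four functions and all $J$ anchored at $N$.

**Lemma 3.** *For $n\ge n_0(\eta)$, $q\ge1$ and $1\le N\le K$, we have $\|\Xi_N(\eta)\|_q\le C_{\eta,q}\,a_N$. The same holds if the $x_k$ in (11) and in $D$ are replaced by arbitrary real numbers.*

*Proof.* Fix an even integer $r\ge p$. We claim that for each $x$ and each sign there is $\Psi\in C^2$ with ${\bf E}\Psi(Z)=0$ and $|\Psi'(u)|+|\Psi''(u)|\le C(1+|u|)^r$, uniformly in $x$, such that
$$\pm\big(F_x(u)-{\bf E}F_x(Z)\big)\le\Psi(u)+\tfrac\eta2(\mu+|x|^p). \tag{12}$$

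All four functions satisfy $|F_x(u)-F_x(0)|\le\frac\eta8|x|^p+C_1(1+u^r)$, with $C_1=C_1(p,\eta)$. If $\frac\eta4|x|^p\ge2C_1(1+{\bf E}Z^r)$, we can therefore take $\Psi(u)=C_1(u^r-{\bf E}Z^r)$.

The remaining $x$ form a bounded set. For these, if $p\ge2$, take $\Psi=\pm(F_x-{\bf E}F_x(Z))$. If $p<2$, do the same after replacing $|v|^p$ in $F_x$ by $(v^2+\alpha^2)^{p/2}$, where $\alpha^p=\eta\mu/2$. This raises $F_x$ by an amount in $[0,\alpha^p]$. The claim follows.

Let $\Psi_k$ correspond to $x_k$. By (9), (10) and Cauchy–Schwarz,
$$|{\bf E}\Psi_k(e_k)|\le C(n^{-1/2}+|b_k|)\le\eta\mu/4 .$$
Put $T_J=\sum_Ja_k(\Psi_k(e_k)-{\bf E}\Psi_k(e_k))$. By (12), the signed sum in (11) exceeds $\eta D(J)$ by at most $T_J-\eta Y(J)/4$.

Let $m=|J|\ge1$ and $\bar a=\max_Ja_k$. By (A1),
$$Y(J)\ge cm\bar a,\qquad \bar a\le C(N+m)^{\theta p}\le Ca_Nm^{\theta p}.$$
Apply Lemma 2 with the exponent $l=4q(\theta p+1)+8$:
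$${\bf E}\big(T_J-\eta Y(J)/4\big)_+^q\le\frac{{\bf E}|T_J|^l}{(\eta Y(J)/4)^{l-q}}\le C\bar a^qm^{q-l/4}\le Ca_N^qm^{-2}.$$
There are at most two anchored intervals of each length. Summing over lengths, functions and signs proves the lemma. ∎

**5. The noise level.** Put $\eta=\delta/12$ and $\Xi=2\,\Xi_N(\eta/3)$. Define
$$L_1(J)=\sum_Ja_k|e_k|^p,\qquad L_{1/2}(J)=\sum_Ja_k\Big|\frac{e_k-x_k}2\Big|^p,\qquad H(J)=\sum_Ja_k\hat h_k .$$
Let $\bar L(J)=\sum_Ja_k{\bf E}|(Z-x_k)/2|^p$. By (2), $\bar L\le D/(2\beta)$.

Let $\Omega_n=\{|\sigma/\hat\sigma-1|\le\nu\}$, where $\nu=\nu(p)\in(0,1)$ is chosen below. The ratio $\hat\sigma^2/\sigma^2$ is the mean of $(x_k+e_k)^2$ over $K<k<n$. On this range the mean of $x_k^2$ is $O(n^{-2s})$, and ${\bf E}e_k^2\to1$ uniformly. Lemma 2, applied to a multiple of $u^2$, and Markov's inequality give
$${\bf P}(\Omega_n^c)\le C_l\,n^{-l}\quad\text{for every }l. \tag{13}$$

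Since $P$ is Lipschitz, on $\Omega_n$ we have
$$|\hat h_k-h(z_k)|\le C_2\nu(\mu+|x_k|^p+|e_k|^p),\qquad C_2=C_2(p).$$
For anchored $J$, the weighted sum of these errors is at most $C_2\nu(D+L_1)\le C_2\nu(3D+\Xi/2)$, by (11). Choose $\nu$ so that $9C_2\nu\le\eta$. Together with (3) and (11), this shows that on $\Omega_n$, for every $J$ anchored at $N$,
$$|L_1-Y|,\quad |L_{1/2}-\bar L|,\quad |H-X|\ \le\ \eta D+\Xi . \tag{14}$$

**6. Comparison of the losses.** We claim that on $\Omega_n$, for all $1\le N\le K$,
$$|\hat f-f|_p^p\le|f_N-f|_p^p+24\,(\sigma/\sqrt n)^p\,\Xi_N(\delta/36). \tag{15}$$

By the definition of $M(u)$, we have $H\ge uY$ on every interval $(M,M(u)]$ and $H\le uY$ on every interval $(M(u),M]$. It follows that $M_1\le M_2$, since otherwise $\beta Y\le H\le Y/\beta$ on $(M_2,M_1]$.

Thus $\hat f$ gives the empirical coefficients weight $1$ up to $M_1$, weight $1/2$ on $(M_1,M_2]$, and weight $0$ afterwards. In units of $(\sigma/\sqrt n)^p$, these weights produce the losses $L_1$, $L_{1/2}$ and $X$ respectively.

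The weights of $\hat f$ and $f_N$ differ only on $I=(\min(N,M_1),\max(N,M_2)]$. The middle one of the points $N,M_1,M_2$ splits $I$ into at most two pieces. Each piece is anchored at $N$, or is the difference of two anchored subintervals of $I$. On each piece, the three differences in (14) are therefore at most
$$\Theta=2\eta D(I)+2\Xi .$$
There are four types of pieces. In each case we use $D=X+Y$.

(a) *$\hat f$ has weight 1 and $f_N$ has weight 0.* The piece ends at $M_1$, so $X\ge\beta Y-\Theta$. Hence $X\ge\frac\beta{1+\beta}D-\Theta$, and
$$L_1-X\le D-2X+\Theta\le-\tfrac{\beta-1}{\beta+1}D+3\Theta .$$

(b) *The weights are $1/2$ and 0.* The piece ends at $M_2$, so $X\ge Y/\beta-\Theta$. Hence $X\ge\frac1{1+\beta}D-\Theta$, and
$$L_{1/2}-X\le\tfrac1{2\beta}D-X+\Theta\le-\delta D+2\Theta .$$

(c) *The weights are $1/2$ and 1.* The piece starts at $M_1$, so $X\le\beta Y+\Theta$. Hence $Y\ge\frac1{1+\beta}D-\Theta$, and
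$$L_{1/2}-L_1\le\tfrac1{2\beta}D-Y+2\Theta\le-\delta D+3\Theta .$$

(d) *The weights are 0 and 1.* The piece starts at $M_2$, so $X\le Y/\beta+\Theta$. Hence $X\le\frac1{1+\beta}D+\Theta$, and
$$X-L_1\le2X-D+\Theta\le-\tfrac{\beta-1}{\beta+1}D+3\Theta .$$

Since $\frac{\beta-1}{\beta+1}=2\beta\delta\ge\delta$, the total difference of the losses is at most
$$-\delta D(I)+6\Theta=(12\eta-\delta)D(I)+12\Xi=12\Xi .$$
This proves (15).

**7. Proof of Theorem 1.** Coordinates $k>K$ contribute equally to both losses. So the difference $|\hat f-f|_p^p-|f_N-f|_p^p$ never exceeds
$$\sum_{k\le K}a_k(|c(k,n)|+|c(k)|)^p\le Cn^{\theta p+1+p/4}.$$
Now (13), (15) and Lemma 3 give (5).

The function $b\mapsto{\bf E}|Z+b|^p$ is smooth and even. With (10) this gives
$${\bf E}|e_k|^p\le{\bf E}|Z+b_k|^p+Cn^{-1/2}\le\mu+Cb_k^2+Cn^{-1/2}.$$
Multiply by $a_k$, sum over $k\le N$, and use (9) and $S(N)\asymp Na_N$. Then (6) follows from (5). Since $n^{-p/2}a_N\le CA(N,n)/N$, the choice $N=N_0$ gives (7).

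Finally, $A^*(n)\to0$. If $\rho(N)>0$ for all $N$, this forces $N_0\to\infty$. ∎

**8. Proof of Theorem 2.** Fix $\eta,\alpha>0$. By Lemma 3 with large $q$, by (13), and by the Borel–Cantelli lemma, almost surely for all large $n$ the event $\Omega_n$ holds and $\Xi_N(\eta)\le n^\alpha a_N$ for all $1\le N\le K$.

For small $\alpha$ we have $n^{\alpha-p/2}a_N=o(A(N,n))$ uniformly in $N$. For $N\ge n^{2\alpha}$ this follows from $A(N,n)\ge cn^{-p/2}Na_N$. For $N<n^{2\alpha}$ it follows from the lower bound on $\rho(N)$, once $\alpha(1+2\theta p+2b)<p/2$. Thus, almost surely,
$$\max_{1\le N\le K}\frac{n^{-p/2}\,\Xi_N(\eta)}{A(N,n)}\to0 . \tag{16}$$

The same holds with all $x_k$ replaced by zero. Apply that version of (11) to $|u|^p$ and $J=(0,N]$, and let $\eta\to0$ along a sequence. We obtain $|f_N-f|_p^p/A(N,n)\to1$ uniformly in $N$, almost surely. Both assertions now follow from (15) and (16). ∎

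### B. Lower bounds; Theorems 3, 4, 5.

In steps 1 and 2, $f$ is a trigonometric polynomial with at most $K$ terms and the $z_k$ are computed from the unclipped data. They are then independent $N(x_k,1)$ variables. The remaining part of the data is independent noise whose law does not depend on $f$. Risks are written in units of $(\sigma/\sqrt n)^p$.

**1. Proof of Theorem 3.** Take a product prior under which $x_1,\dots,x_N$ are uniform on $[B,2B]$ and $x_k=0$ for $k>N+1$. For $x_{N+1}$ we use a sparse two-point prior, as in [12]. It equals $v$ with probability $\alpha$ and $0$ otherwise, where
$$(v/2)^p=\mu+2,\qquad \alpha/(1-\alpha)=e^{-v^2/2}.$$

For $z\le v$ we have $(1-\alpha)\varphi(z)\ge\alpha\varphi(z-v)$. Also $|u|^p+|u-v|^p\ge2(v/2)^p$ for all $u$. So the Bayes risk for $x_{N+1}$ is at least $\alpha(\mu+2)$.

For a uniform coordinate, let $d(z)$ be the distance from $z$ to $\{B,2B\}$. In the Bayes integral keep only $z\in[B,2B]$ and $|x-z|\le d(z)$. By symmetry and convexity, the best action is then $z$. The Bayes risk is therefore at least
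$$\frac1B\int_B^{2B}{\bf E}\big[|Z|^p\,1\{|Z|\le d(z)\}\big]\,dz\ge\mu-\frac2B{\bf E}|Z|^{p+1}.$$

The prior mean of $A^*(n)$ is at most $\mu S(N)+\alpha\mu a_{N+1}$. Hence the prior mean of $V(\tilde f,f)-A^*(n)$ is at least
$$2\alpha a_{N+1}-CS(N)/B\ge\alpha a_{N+1},$$
provided $B=C_3N$ with $C_3$ large.

On the support of the prior, $\sum k^{2s}c^2(k)\le CN^{2s+3}/n$, so (A3) holds. There we also have $N_0\in\{N,N+1\}$ and $A^*(n)\le\mu S(N+1)\le CNa_N$. The theorem follows. ∎

**2. Proof of Theorem 4.** We use the moment matching method of [7, 17]. Let $E_\ell$ be the error of best uniform approximation of $|x|^p$ on $[-1,1]$ by polynomials of degree $\ell$. Bernstein [4] proved that $E_\ell\ge c\ell^{-p}$ when $p$ is not an even integer. By Hahn–Banach duality there are probability measures $G_0,G_1$ on $[-1,1]$ with equal moments up to order $\ell$ and
$$\int|x|^p\,d(G_1-G_0)=2E_\ell .$$

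Take the least $\ell$ with $(\ell+1)!\ge2N^2$, so that $\ell\asymp\log N/\log\log N$. The Hermite expansion of $\varphi(z-x)/\varphi(z)$ and Cauchy–Schwarz give
$$\Big(\int|\varphi*G_1-\varphi*G_0|\Big)^2\le\sum_{j>\ell}\frac{\big(\int x^j\,d(G_1-G_0)\big)^2}{j!}\le\frac8{(\ell+1)!}\le\frac4{N^2}.$$

Since $\mu>1/2$, we can define $v>0$ by $v^p=2\mu-\frac12\int|x|^p\,d(G_0+G_1)$. Under prior $i\in\{0,1\}$, let $x_1,\dots,x_N$ be independent, each drawn from $G_i$ with probability $1/2$ and equal to $v$ otherwise. Let the other $x_k$ vanish. These functions satisfy (A3) when $n\ge CN^{2s+1}$. With $d=E_\ell/2$,
$${\bf E}_0|x_k|^p=\mu-d,\qquad {\bf E}_1|x_k|^p=\mu+d .$$
The two laws of the data are at total variation distance at most $1/2$.

We may assume $\hat N\le N$, since a larger cut-off only adds loss. Let $L(M)$ be the loss of $f_M^0$. Then
$$L(M)-L(0)=\sum_{k\le M}a_k(|e_k|^p-|x_k|^p).$$
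This equals $dS(M)$ under prior 0, and $-dS(M)$ under prior 1, plus a martingale. By Doob's inequality, the maximal modulus of that martingale over $M\le N$ has mean at most $Ca_N\sqrt N$. Therefore
$$
\begin{aligned}
&{\bf E}_0[L(\hat N)-L(1)]+{\bf E}_1[L(\hat N)-L(N)]\\
&\qquad\ge d\big[S(N)-S(1)+{\bf E}_0S(\hat N)-{\bf E}_1S(\hat N)\big]-Ca_N\sqrt N\\
&\qquad\ge \tfrac d2\,[S(N)-S(1)]-Ca_N\sqrt N\ \ge\ c\,\ell^{-p}Na_N
\end{aligned}
$$
for large $N$. Given $f$, the means of $L(1)$ and $L(N)$ are at least $A^*(n)$. So some $f$ satisfies the first inequality of the theorem. The second follows from $A^*(n)\le\mu S(N)$. ∎

**3. Proof of Theorem 5.** A related obstruction is known for density estimation in $L_1$ [6]. In this step $\|\cdot\|$ is the $L_p[0,1]$ norm.

Let $u_0=-2$ on $[0,1/3)$ and $u_0=1$ on $[1/3,1)$. Then $\int u_0=0$ and $\int|u_0|^{p-2}u_0\ne0$. Hence $\|u_0+a\|<\|u_0\|$ for some $a\neq0$. A suitable Fejér mean of $u_0/a$ is thus a trigonometric polynomial $u$ with $\int u=0$ and $\|1+u\|<\|u\|$. Fix $\kappa_p$ with $1<\kappa_p<(\|u\|/\|1+u\|)^p$.

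Let $r_n(f)$ be the ratio in the theorem, viewed on the space of continuous periodic functions. Since $\theta>1/2$, we have $\sup|R*f|\le C\|f\|_{L_2}$. The denominator of $r_n$ is positive and continuous. Its numerator is lower semicontinuous, by Fatou's lemma. So the sets $O_m=\bigcup_{n\ge m}\{r_n>\kappa_p\}$ are open. By Baire's theorem it suffices to show that each $O_m$ is dense.

Let $F\in\mathrm{span}(\phi_1,\dots,\phi_N)$ and $\psi=\alpha\phi_{N+1}$, with $\alpha>0$ arbitrarily small. At $F+\psi$ the denominator tends to zero. If the numerator does not, then $F+\psi\in O_m$.

Otherwise put $F_j(t)=F(t)+\psi(t)(1+u(jt))$. As $j\to\infty$, the lowest frequency of $\psi(t)u(jt)$ tends to infinity, so its image under $R$ tends to zero uniformly. For fixed $n$, the law of the data at $F_j$ therefore converges in total variation to the law at $F+\psi$. Averaging over the fast oscillation gives
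$$\|F_j-F-\psi\|\to\|\psi\|\,\|u\|,\qquad \|F_j-F\|\to\|\psi\|\,\|1+u\| .$$
At $F+\psi$, the estimators $\tilde f_n$ and $f_N^0$ converge in $p$-th mean to $F+\psi$ and $F$ respectively. Consequently
$$\liminf_n\liminf_j r_n(F_j)\ge(\|u\|/\|1+u\|)^p>\kappa_p .$$
So some $F_j$ lies in $O_m$, and $\sup|F_j-F|\le C\alpha$. ∎

## 7. Confidence regions.

To bound the loss by an observable quantity we return to the doubling condition of [18]:
$$0<\liminf_N\frac{\rho(2N)}{\rho(N)}\le\limsup_N\frac{\rho(2N)}{\rho(N)}=:\gamma_+<1. \tag{17}$$
By (A1), $\Gamma_-:=\liminf_NS(2N)/S(N)>1$. Put $U=\min(1-\gamma_+,\Gamma_--1)$. We use the statistic of [18] with the smallest cut-offs excluded:
$$\tau^*(n)=\min_{\log n\le N\le K/2}\ \sum_{N<k\le2N}a_k|c(k,n)|^p .$$

**Theorem 6.** *Under (A1)–(A3) and (17), with probability one,*
$$\limsup_n\frac{|\hat f-f|_p^p}{\tau^*(n)}\le\frac2{\beta U}.$$

For $p\ge2$ the right side is $1/U$. This is the counterpart of [18, (23b)].

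*Proof.* The left inequality in (17) gives a polynomial lower bound on $\rho$, so Theorem 2 and (16) apply. Let $J=(N,2N]$. By (2) and (11),
$$\sum_Ja_k|z_k|^p\ge(\beta/2-\eta)D(J)-\Xi_N(\eta).$$
Also $(\sigma/\sqrt n)^pD(J)\ge(U-o(1))A(N,n)$, uniformly in $N\ge\log n$. Use (16) and let $\eta\to0$. This gives $\liminf_n\tau^*(n)/A^*(n)\ge\beta U/2$ almost surely, and Theorem 2 completes the proof. ∎

## 8. Concluding remarks.

**1. Example.** Let $g$ be continuous, $|c(k)|\asymp k^{-\Delta}$ and $\Delta>\max(1,\theta+1/p)$. Then $N_0\asymp n^{1/(2\Delta)}$ and
$$A^*(n)\asymp n^{-(p(\Delta-\theta)-1)/(2\Delta)},\qquad V(\hat f,f)\le A^*(n)\big(1+Cn^{-1/(2\Delta)}\big).$$
For $p=2$ and Gaussian noise, [8, Theorem 4] gives the relative remainder $n^{-1/(4\Delta)}$.

**2. Limitations.** The constants have not been optimized. They deteriorate as $p\downarrow1$, because $\delta\to0$, and the case $p=1$ is not covered. For $p>2$ and $1/2<s<1-1/p$ we do not know whether the term $C/\sqrt n$ in (7) is needed.
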